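# Transductive Optimal Transport Bounds via Markov's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Park et al. (2026) bound the transductive generalization gap by expected Wasserstein distances between the training and test features of each class. Their theorem is stated uniformly over encoders and classifiers. We show that in this form it is false: for a class of linear encoders it fails on every split. We give a short proof of a corrected bound, which holds for any hypothesis class, contains the bound that the original argument establishes, and halves its class-imbalance term. The proof applies Markov's inequality to one coupled pair of points and uses no surrogate loss. For a fixed encoder, a further coupling lets every classifier keep its own Lipschitz constant, at a price of about $\frac12\sqrt{K(1/m+1/u)}$ for $K$ classes, $m$ training points and $u$ test points.

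## 1 Introduction

In transductive learning the dataset is fixed, and only its division into training and test points is random. Guarantees in this model therefore apply to the dependent features produced by a graph neural network. The main theorem of Park et al. (2026) is such a guarantee. It bounds the gap between test error and training margin error by a class-wise transport term, a class-imbalance term and a confidence term.

The original proof replaces both errors by a ramp loss, cites a concentration inequality for the supremum of the resulting process, splits that supremum into class-wise suprema, and bounds each through a coupling. Two of its quantifiers are not justified. The encoder is held fixed when concentration is applied, although the conclusion is claimed for all encoders at once. Also, a supremum over classifiers $f$ is bounded by an expression that still depends on $f$. What the argument establishes is the bound for one encoder, with the largest Lipschitz constants in the classifier class.

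We simplify the argument using one observation. If a misclassified test point is paired with a training point of the same class whose margin exceeds $\gamma$, their features must be far apart. By Markov's inequality, an optimal coupling contains few such pairs. This compares the two errors directly, before any supremum is taken, and one concentration step finishes the proof.

We obtain three results.

- **The optimal transport (OT) bound (Theorem 1).** It holds for any class of encoders and classifiers and improves the bound that the original argument establishes. Appendix A.1 is the entire proof, including the concentration inequality.
- **A counterexample (Proposition 1).** The statement as printed is false, so some correction is unavoidable.
- **Classifier-dependent constants (Theorem 2).** For a fixed encoder, we recover the printed transport and confidence terms simultaneously for all classifiers and all margins. Only the middle term changes. The original argument does not give this, and Theorem 1 does not rely on it.

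## 2 Related work

**Margin bounds and optimal transport.** The closest work is Park et al. (2026), whose setting and class-wise decomposition we use. They build on the inductive bound of Chuang et al. (2021), which is stated for a fixed encoder. The ramp-loss method follows Koltchinskii and Panchenko (2002), who pay an iterated logarithm for uniformity in the margin. Our use of Markov's inequality is the classical way of comparing the Prokhorov and Wasserstein distances (see Gibbs and Su, 2002).

**Concentration and localization.** Lemma 2, with its constant and its martingale method of proof, is due to El-Yaniv and Pechyony (2009). We include a short proof for completeness. Lemma 3 is a finite analogue of the needle decomposition of Klartag (2017), in which a Kantorovich potential splits a measure into pieces on which a given function has mean zero. Pinelis (2009) studies mixtures of two-point mean-zero laws and their connection with transport.

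## 3 Preliminaries

**Random splits.** Fix $N=m+u$ points $(\mathbf x_i,y_i)$ with labels in $\{1,\dots,K\}$, where $m,u\ge1$ and $K\ge2$. A uniform permutation $\pi$ determines the training set $S=\{\pi(1),\dots,\pi(m)\}$ and its complement, the test set $T$. A *swap* exchanges one point of $S$ with one point of $T$. For $\delta\in(0,1)$, put

$$
\omega=\frac1m+\frac1u,\qquad
\sigma^2=\frac{mu\,\omega^2}{4(N-\frac12)}\Big(1-\frac1{2\max\{m,u\}}\Big)^{-1},\qquad
\varepsilon_\delta=\sigma\sqrt{2\ln(1/\delta)} .
$$

This $\varepsilon_\delta$ is exactly the confidence term of Park et al. For large $m$ and $u$, we have $\sigma\approx\frac12\sqrt\omega$.

**Wasserstein distance.** Given Euclidean features $z_1,\dots,z_N$ and nonempty index sets $A,A'$, let $\mathcal W(A,A')$ be the minimum of $\mathbb E\|z_I-z_J\|$ over random pairs with $I$ uniform on $A$ and $J$ uniform on $A'$. It equals the $1$-Wasserstein distance between the two empirical feature distributions.

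**Standard tools.** We use two textbook facts, the second only for Theorem 2.

- *Hoeffding's lemma* (Hoeffding, 1963). If $Y$ has mean zero and lies in an interval of length $r$, then $\mathbb Ee^{\lambda Y}\le e^{\lambda^2r^2/8}$ for all real $\lambda$.
- *Kantorovich duality* (Villani, 2009, Chapter 5). Two nonnegative measures of equal mass on a finite metric space $(\Omega,d)$ admit a coupling $\Gamma$ and a $1$-Lipschitz function $\psi$ such that $\psi(x)-\psi(y)=d(x,y)$ whenever $\Gamma(x,y)>0$.

## 4 Transductive generalization bound via Markov's inequality

### 4.1 Setup

Let $\Phi$ be a class of encoders and $\mathcal F$ a class of score functions with values in $\mathbb R^K$. Both are nonempty and are chosen before the split. An encoder may depend on the whole graph. For a pair $(f,\phi)$, write

$$
z_i=\phi(\mathbf x_i),\qquad \rho_f(z,c)=f_c(z)-\max_{c'\ne c}f_{c'}(z),\qquad \rho_i=\rho_f(z_i,y_i).
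$$

For $\gamma>0$, the test error and the training margin error are

$$
R_u=\frac1u\,\#\{i\in T:\rho_i\le0\},\qquad R_{m,\gamma}=\frac1m\,\#\{j\in S:\rho_j\le\gamma\}.
$$

Let $S_c$ and $T_c$ be the points of $S$ and $T$ with label $c$, and let $a_c=|S_c|/m$ and $b_c=|T_c|/u$. Define

$$
X_c(\phi;\pi)=a_c\,\mathcal W(T_c,S_c),\qquad
w_c(\phi)=\mathbb E_\pi X_c(\phi;\pi),\qquad
B=\mathbb E_\pi\sum_{c}|b_c-a_c| .
$$

If $S_c$ or $T_c$ is empty, a case the source leaves undefined, we set $X_c=0$. Our upper bounds then hold under any other nonnegative convention as well.

Let $L_c(f,\phi)$ be the least $L\ge0$ such that $|\rho_i-\rho_j|\le L\|z_i-z_j\|$ for all $i,j$ with label $c$. It is finite and does not depend on the split. Park et al. use $M_c(f,\phi)$, the Lipschitz constant of $\rho_f(\cdot,c)$ on the features indexed by $S_c\cup T$. That set contains all of class $c$, so $L_c\le M_c$ on every split.

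In this notation, their Theorem 1 asserts that, with probability at least $1-\delta$, every $(f,\phi)\in\mathcal F\times\Phi$ satisfies

$$
R_u-R_{m,\gamma}\le\frac1\gamma\sum_{c}M_c(f,\phi)\,w_c(\phi)+B+\varepsilon_\delta. \tag{1}
$$

### 4.2 Main theorem

**Theorem 1 (OT bound).** *Fix $\gamma>0$. With probability at least $1-\delta$ over $\pi$, every $(f,\phi)\in\mathcal F\times\Phi$ satisfies*

$$
R_u-R_{m,\gamma}\le\frac1\gamma\,\mathbb E_{\pi'}\Big[\sup_{(f',\phi')\in\mathcal F\times\Phi}\ \sum_{c}L_c(f',\phi')\,X_c(\phi';\pi')\Big]+\frac B2+\varepsilon_\delta .
$$

*In particular, if $\Phi=\{\phi\}$, then with the same probability every $f\in\mathcal F$ satisfies*

$$
R_u-R_{m,\gamma}\le\frac1\gamma\sum_{c}\Big(\sup_{f'\in\mathcal F}L_c(f',\phi)\Big)w_c(\phi)+\frac B2+\varepsilon_\delta. \tag{2}
$$

The proof is in Appendix A.1.

Inequality (2) is the bound that the original argument establishes, with $L_c$ in place of $M_c$ and $B/2$ in place of $B$. Taking $\mathcal F=\{f\}$ shows that (1) holds with probability at least $1-\delta$ for each pair fixed in advance. It need not hold for all pairs at once.

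**Proposition 1 (Failure of uniformity over encoders).** *Let $K=2$ and $\gamma=\frac12$, and let $\mathbf x_1,\dots,\mathbf x_N$ be the standard basis of $\mathbb R^N$, with any labels. Let $\mathcal F$ contain only $f(z)=(z,0)$, and let $\Phi=\{\mathbf x\mapsto\langle v,\mathbf x\rangle:v\in\{-1,1\}^N\}$. Then the right side of (1) is always at most $18\sigma+\varepsilon_\delta$, while on every split some encoder has $R_u-R_{m,\gamma}=1$.*

The proof is in Appendix A.2. For $m=u=500$ and $\delta=0.05$, we have $18\sigma+\varepsilon_\delta<0.65$, so the event claimed to have probability at least $0.95$ is empty. The reason is that an encoder can memorize the actual split, and the fresh split in the definition of $w_c(\phi)$ does not detect this.

### 4.3 Classifier-dependent bound for a fixed encoder

Inequality (2) charges each classifier for the steepest member of its class, whereas (1) charges it only for its own slope. This feature of (1) can be recovered once the encoder is fixed.

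**Theorem 2 (Classifier-dependent OT bound).** *Fix $\phi$ before the split. With probability at least $1-\delta$, every score function $f$ and every $\gamma>0$ satisfy*

$$
R_u-R_{m,\gamma}\le\frac1\gamma\sum_{c}L_c(f,\phi)\,w_c(\phi)+\frac B2+\sigma\sqrt K+\varepsilon_\delta .
$$

The proof is in Appendix A.3.

Since $L_c\le M_c$, this gives (1) for a fixed encoder, with $B$ replaced by $B/2+\sigma\sqrt K$. It also allows $\gamma$ to be tuned after training.

**Remark.** For a fixed number of equally large classes and $m,u\to\infty$, the normal limit of the hypergeometric law gives $B\approx1.6\,\sigma\sqrt{K-1}$. The new middle term is then about $1.39B$ for $K=2$ and $1.16B$ for $K=10$. No proof below uses this comparison.

## 5 Conclusion

The class-wise OT bound follows from Markov's inequality on an optimal coupling and one application of bounded differences. For a fixed encoder, coupling the split with a nearby split also makes the bound adapt to the classifier and the margin, without a union bound.

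**Limitations.** We do not prove (1) with its printed quantifiers, because Proposition 1 refutes it. For a fixed encoder, we neither prove nor refute that (1) holds for all $f$ at once with middle term exactly $B$. An encoder trained on the labels of the split is not fixed in advance. It is covered by the general form of Theorem 1 and by the deterministic inequality (3) below, but not by (2) or Theorem 2.

## A Proofs

### A.1 Proof of the OT bound

The contribution of class $c$ to $R_u-R_{m,\gamma}$ is

$$
\Delta_c=\frac1u\,\#\{i\in T_c:\rho_i\le0\}-\frac1m\,\#\{j\in S_c:\rho_j\le\gamma\}.
$$

**Lemma 1 (One class).** *For every split and all $f$, $\phi$ and $\gamma>0$, we have $\Delta_c\le L_cX_c/\gamma+(b_c-a_c)_+$.*

*Proof.* If $S_c$ or $T_c$ is empty, then $\Delta_c\le b_c=(b_c-a_c)_+$. Otherwise, let $(I,J)$ attain $\mathcal W(T_c,S_c)$, and put $p=\Pr(\rho_I\le0)$ and $q=\Pr(\rho_J\le\gamma)$. By Markov's inequality,

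$$
p-q\le\Pr(\rho_I\le0,\ \rho_J>\gamma)\le\Pr\big(L_c\|z_I-z_J\|>\gamma\big)\le\frac{L_c}{\gamma}\,\mathcal W(T_c,S_c).
$$

The claim follows from $\Delta_c=b_cp-a_cq=a_c(p-q)+(b_c-a_c)p$. ∎

*Proof of Theorem 1.* Since $\sum_ca_c=\sum_cb_c=1$, summing Lemma 1 over the classes gives, on every split and for every $(f,\phi)$,

$$
R_u-R_{m,\gamma}\le\frac1\gamma\sum_cL_c(f,\phi)\,X_c(\phi;\pi)+\frac12\sum_c|b_c-a_c|. \tag{3}
$$

Let $g=\sup_{f,\phi}(R_u-R_{m,\gamma})$. By (3),

$$
\mathbb Eg\le\frac1\gamma\,\mathbb E\sup_{f,\phi}\sum_cL_cX_c+\frac B2 .
$$

A swap changes $R_u$ by at most $1/u$ and $R_{m,\gamma}$ by at most $1/m$, so it changes $g$ by at most $\omega$. Lemma 2 below gives $g\le\mathbb Eg+\varepsilon_\delta$ with probability at least $1-\delta$, which is the first claim. For (2), bound each $L_c$ by its supremum over $\mathcal F$. ∎

**Lemma 2 (Concentration; El-Yaniv and Pechyony, 2009).** *Let $g$ be a real function of the split that changes by at most $\omega$ under any swap. Then $\Pr(g>\mathbb Eg+\varepsilon_\delta)\le\delta$ and $\operatorname{Var}g\le\sigma^2$.*

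*Proof.* The statement is symmetric in $S$ and $T$, so assume $m\le u$. Reveal $\pi(1),\dots,\pi(m)$ in order. Fix the first $k-1$ values and two distinct unused indices $i,j$. Exchanging $i$ and $j$ is a bijection from the completions with $\pi(k)=i$ to those with $\pi(k)=j$. It leaves the split unchanged unless $j\in T$, in which case it is a swap, and that case has conditional probability $u/(N-k)$.

Hence, given the past, the $k$-th increment of the Doob martingale of $g$ lies in an interval of length $r_k=\omega u/(N-k)$. Since $l^{-2}\le(l-\frac12)^{-1}-(l+\frac12)^{-1}$,

$$
\sum_{k=1}^mr_k^2=\omega^2u^2\sum_{l=u}^{N-1}\frac1{l^2}\le\frac{\omega^2u^2m}{(u-\frac12)(N-\frac12)}=4\sigma^2 .
$$

Applying Hoeffding's lemma conditionally to each increment gives $\mathbb Ee^{\lambda(g-\mathbb Eg)}\le e^{\lambda^2\sigma^2/2}$. Markov's inequality with $\lambda=\varepsilon_\delta/\sigma^2$ gives the tail bound. Comparing second-order terms as $\lambda\to0$ gives the variance bound. ∎

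### A.2 Proof of the failure of uniformity over encoders

*Proof of Proposition 1.* We have $\rho_f(z,1)=z$ and $\rho_f(z,2)=-z$, so $M_c\le1$. Given a split, choose the signs $v_i$ so that $\rho_i=1$ on $S$ and $\rho_i=-1$ on $T$. Then $R_u=1$ and $R_{m,1/2}=0$.

To bound the right side of (1), fix any $v$ and let the split be random. For a fixed index set $A$, put

$$
e(A)=\frac{|A\cap T|}u-\frac{|A\cap S|}m .
$$

This has mean zero and changes by at most $\omega$ under a swap, so $\mathbb E|e(A)|\le\sigma$ by Lemma 2. Let $C$ be the set of points with label $c$. Then $b_c-a_c=e(C)$, and hence $B\le2\sigma$.

Now take $A=\{i\in C:v_i=1\}$. If $T_c$ and $S_c$ are nonempty, let $p$ and $q$ be the fractions of their points that lie in $A$. All features are $\pm1$, so

$$
X_c=2a_c|p-q|=2\,|e(A)-p\,e(C)|\le2|e(A)|+2|e(C)| .
$$

The final bound also holds if $S_c$ or $T_c$ is empty. Thus $w_c\le4\sigma$, and the right side of (1) is at most $2(4\sigma+4\sigma)+2\sigma+\varepsilon_\delta$. ∎

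**Remark.** The failure does not come from our conventions. The bound on $X_c$ holds if an undefined distance is given any value in $[0,2]$. Coinciding features can be separated by an arbitrarily small perturbation of $v$, which preserves $M_c\le1$ and both errors.

Nor does the failure require test labels. A learner that chooses the correct sign on $S$ and $v_i=1$ on $T$ has gap $b_2$. For balanced classes and $m=u\to\infty$, this gap tends to $\frac12$ in probability, while $18\sigma+\varepsilon_\delta\to0$.

### A.3 Proof of the classifier-dependent bound

We apply Lemma 1 at a nearby random split, chosen so that the conditional mean of $X_c$ is exactly $w_c$. The next lemma provides that split.

**Lemma 3 (Mean-zero resampling).** *Let $P$ be a probability measure with full support on a finite metric space $(\Omega,d)$, and let $V:\Omega\to\mathbb R$ have mean zero. There are random points $\xi,\xi'$, each with law $P$, and a $1$-Lipschitz function $\psi$ such that*

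$$
\mathbb E[V(\xi')\mid\xi]=0\qquad\text{and}\qquad\mathbb E\,d(\xi,\xi')\le\sqrt{\operatorname{Var}\psi(\xi)} .
$$

*Proof.* The measures $V_+P$ and $V_-P$ have equal mass. Let $\Gamma$ and $\psi$ be given by Kantorovich duality for them. Then $P$ is the sum of the pieces

$$
\Gamma(x,y)\Big(\frac{\delta_x}{V(x)}+\frac{\delta_y}{|V(y)|}\Big)\quad\text{for }\Gamma(x,y)>0,
\qquad\qquad P(x)\,\delta_x\quad\text{for }V(x)=0,
$$

where $\delta_x$ is the unit mass at $x$. The function $V$ integrates to zero on each piece.

Choose a piece $Q$ with probability equal to its mass, and draw $\xi,\xi'$ independently from its normalization. Both have law $P$, and $\mathbb E[V(\xi')\mid\xi,Q]=0$. On a two-point piece with normalized weights $t$ and $1-t$,

$$
\mathbb E[d(\xi,\xi')\mid Q]=2t(1-t)\,d(x,y)\le\sqrt{t(1-t)}\,\big(\psi(x)-\psi(y)\big)=\sqrt{\operatorname{Var}(\psi(\xi)\mid Q)} .
$$

On a one-point piece, the first and last expressions both vanish. Average over $Q$, using Jensen's inequality and $\mathbb E\operatorname{Var}(\psi(\xi)\mid Q)\le\operatorname{Var}\psi(\xi)$. ∎

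*Proof of Theorem 2.* Every class-$c$ quantity depends on the split only through $S_c$. Give the possible values of $S_c$ the metric $d(A,A')=\frac\omega2|A\triangle A'|$. A swap moves two points in total. Hence Lemma 2 applies to $\sum_ch_c(S_c)$ whenever each $h_c$ is $1$-Lipschitz.

Put $D_c=\Delta_c-\frac12(b_c-a_c)$ and $s_c=\frac12|b_c-a_c|$. Then $\sum_cD_c=R_u-R_{m,\gamma}$, and Lemma 1 reads $D_c\le L_cX_c/\gamma+s_c$. A point of class $c$ contributes $\pm\frac1{2u}$ to $D_c$ as a test point and $\pm\frac1{2m}$ as a training point. So $D_c$ is $1$-Lipschitz and bounded by $1$. It follows that

$$
g_c=\sup_{f,\ \gamma>0}\Big(D_c-\frac{L_cw_c}\gamma\Big)
$$

is finite and $1$-Lipschitz. By Lemma 2 applied to $\sum_cg_c$, it suffices to show that $\sum_c\mathbb Eg_c\le B/2+\sigma\sqrt K$.

Apply Lemma 3 to the law of $S_c$ with $V=X_c-w_c$. This gives a copy $S_c'$ and a function $\psi_c$, neither depending on $f$ or $\gamma$, with $\mathbb E[X_c(S_c')\mid S_c]=w_c$. For all $f$ and $\gamma$,

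$$
D_c(S_c)\le\mathbb E\big[D_c(S_c')+d(S_c,S_c')\bigm|S_c\big]\le\frac{L_cw_c}\gamma+\mathbb E\big[s_c(S_c')+d(S_c,S_c')\bigm|S_c\big].
$$

The last conditional expectation involves neither $f$ nor $\gamma$. Therefore

$$
\sum_c\mathbb Eg_c\le\frac B2+\sum_c\sqrt{\operatorname{Var}\psi_c(S_c)} .
$$

Finally, let $\eta_1,\dots,\eta_K$ be independent uniform signs. Averaging over them cancels the covariances, so Lemma 2 gives

$$
\sum_c\operatorname{Var}\psi_c(S_c)=\mathbb E_\eta\operatorname{Var}_\pi\Big(\sum_c\eta_c\psi_c(S_c)\Big)\le\sigma^2 .
$$

By the Cauchy–Schwarz inequality, $\sum_c\sqrt{\operatorname{Var}\psi_c(S_c)}\le\sigma\sqrt K$, as required. ∎
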